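# Between the CHF and the CGF: Universal Contrast Functions for Noisy ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) recovers a mixing matrix by optimizing a measure of non-Gaussianity called a contrast function. Under Gaussian noise of unknown covariance, existing contrasts force a choice. Even cumulants have no spurious optima, but miss some non-Gaussian sources. The contrasts based on the characteristic function (CHF) and the cumulant generating function (CGF) miss none, but their landscape is understood only for special sources. In this paper, we ask whether one contrast can have both virtues for all sources, and call such a contrast *universal*.

The CHF and CGF contrasts are the restrictions of one function to the two axes of the complex plane. Averaging that function over all directions gives an *absolute kurtosis*. It is additive and quartic like the fourth cumulant, yet positive for every non-Gaussian subgaussian law. We then prove two sharp thresholds. Finitely many lines yield a universal contrast exactly when they cut the plane into acute sectors. Universal contrasts exist for all tails lighter than Poisson, and none exists once Poisson tails are allowed. Finally, the same construction estimates the mixing matrix at rate $n^{-1/2}$ under any unknown infinitely divisible noise with all exponential moments.

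## 1 Introduction

Since the work of Comon [1], ICA has been a standard model for separating independent signals from linear mixtures. In its noisy form, one observes $n$ independent copies of

$$\mathbf x=B\mathbf z+\mathbf g. \tag{1}$$

Here $B\in\mathbb R^{d\times k}$ has unknown columns $\mathbf b_1,\dots,\mathbf b_k$, and the sources $z_i$ are independent, non-Gaussian and mean zero. The noise $\mathbf g$ is independent of $\mathbf z$ and is usually taken to be Gaussian with unknown covariance.

Kumar, Sarkar, Bickel and Bean [2] list the properties that make a contrast usable in this model. It should be additive over independent sums, vanish on Gaussians, and have a third derivative of constant sign on each half-line. They introduce the CHF and CGF contrasts, which have the first two properties but can violate the third. Knowing of no contrast that works for every source distribution, they develop a score for choosing among several. Our goal is to decide whether such a contrast exists.

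Section 2 gives notation and earlier work. Section 3 constructs the absolute kurtosis and states the two thresholds. Section 4 treats convergence and estimation, and Section 5 computes examples. The proofs are in the Appendix.

## 2 Background and overview

**Notation:** Random variables have mean zero, and the constant $0$ counts as Gaussian. We write $\kappa_j$ for the $j$th cumulant, $M_X(s)=\mathbb Ee^{sX}$ for $s\in\mathbb C$, and $m_X(r)=\log\mathbb Ee^{r|X|}$. When $M_X$ is entire, $\mathcal Z(X)$ is the multiset of its zeros, and $N_X(r)$ counts those of modulus at most $r$. The zeros are non-real and come in conjugate pairs. For independent $X,Y$ and real $u\neq0$,

$$\mathcal Z(X+Y)=\mathcal Z(X)\uplus\mathcal Z(Y),\qquad \mathcal Z(uX)=\mathcal Z(X)/u. \tag{2}$$

A hat denotes the empirical version of a quantity.

**Tail classes:** We use three classes $\mathcal G\subset\mathcal P_-\subset\mathcal P$, each closed under scaling and independent sums.

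| Class | Definition, as $r\to\infty$ | Tail $\mathbb P(\lvert X\rvert>t)$ |
|---|---|---|
| $\mathcal G$ (subgaussian) | $m_X(r)=O(r^2)$ | $e^{-\Omega(t^2)}$ |
| $\mathcal P_-$ (lighter than Poisson) | $m_X(r)\le e^{o(r)}$ | $e^{-\omega(t\log t)}$ |
| $\mathcal P$ (at most Poisson) | $m_X(r)\le e^{O(r)}$ | $e^{-\Omega(t\log t)}$ |

**Existing contrasts and their limits:** Kurtosis has no spurious optima [3] and tolerates Gaussian noise [4], but it can vanish. Belkin, Rademacher and Voss [5] trace its good landscape to a hidden convexity. The support width has no spurious optima for bounded sources [6], but is infinite under Gaussian noise. The Wasserstein contrast [7, 8] detects every non-Gaussian source in the noiseless model, but can have spurious local maxima [7].

Mattner [9] proved that the continuous additive functionals on laws with all moments are the finite linear combinations of cumulants. Our contrasts escape his theorem because they live on smaller classes. Our impossibility results assume no continuity in the law.

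**Other fitting strategies:** Algebraic methods [10, 11] diagonalize derivatives of the log characteristic function at several points. They cover heavier tails than we do, and [11] gives polynomial sample bounds. They do not optimize a contrast, and their noise removal relies on the Gaussian exponent being quadratic.

**Zeros of generating functions:** We use the following theorem of Ostrovskii [12], also proved in [13].

> If $X\in\mathcal P_-$ and $M_X$ has no zeros, then $X$ is Gaussian.

Zero-free regions imply quantitative normal approximation [13, 14]. When all zeros are purely imaginary, the fourth cumulant controls normality [15, 16, 17]. Within ICA, Xiao et al. [18] use the fact that real zero lines of the characteristic function are normal to the mixing columns, and study local estimation from a known real zero. We use complex zeros, which always exist in $\mathcal P_-$ and need not be known.

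**Our contributions:**

1) We construct a universal contrast (Theorem 1), to our knowledge the first. We determine which complex directions (Theorem 2) and which tails (Theorem 3) permit one.

2) We deduce global convergence (Theorem 4) and $\sqrt n$-consistent estimation (Theorems 5 and 6). These results allow non-Gaussian noise with dependent coordinates.

## 3 Main contributions

### 3.1 Universal contrast functions

A *contrast* on a class of laws is a real function $F$ of the law. We write $f(u|X)=F(uX)$.

**Assumption 1.** For all $X,Y$ in the class:

- (a) $f(u|X+Y)=f(u|X)+f(u|Y)$ if $X$ and $Y$ are independent.
- (b) $f(\cdot|X)$ is $C^2$, and $f(0|X)=f'(0|X)=f''(0|X)=0$.
- (c) $f(\cdot|X)\equiv0$ if $X$ is Gaussian.
- (d) $f(\cdot|X)$ is even.
- (e) $f'''(\cdot|X)$ exists and does not change sign on $(0,\infty)$.

Parts (a)–(d) are Assumption 1 of [2]. Part (e) is the hypothesis of their global convergence theorem, imposed away from the origin.

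A contrast is **universal** if it satisfies Assumption 1 and $f(\cdot|X)\not\equiv0$ for every non-Gaussian $X$ in the class.

Our negative results exclude a weaker property. A contrast is **definite** if it satisfies (a) and (c) and, for every non-Gaussian $X$, the function $f(\cdot|X)$ on $[0,\infty)$ is continuous, is not identically zero, and does not take both signs. The sign may depend on $X$. Integrating (e) three times shows that universal contrasts are definite.

### 3.2 The absolute kurtosis

Consider the family

$$\ell_X(s)=\log|M_X(s)|-\tfrac12\operatorname{var}(X)\operatorname{Re}(s^2),\qquad f_\theta(u|X)=\ell_X(ue^{i\theta}).$$

The CGF contrast of [2] is $f_0$, and the CHF contrast is $2f_{\pi/2}$. Averaging over $\theta$ removes the variance term, and Jensen's formula gives

$$J(uX):=\frac1{2\pi}\int_0^{2\pi}f_\theta(u|X)\,d\theta=\sum_{\zeta\in\mathcal Z(X)}\log^+\frac{|u|}{|\zeta|}. \tag{3}$$

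The average is therefore never negative. We define the **absolute kurtosis** by also averaging over scales:

$$\mathcal A(X):=96\int_0^\infty J(rX)\,\frac{dr}{r^5}=6\sum_{\zeta\in\mathcal Z(X)}|\zeta|^{-4}. \tag{4}$$

The name comes from the classical identity $\kappa_4(X)=-6\sum\zeta^{-4}$, valid on $\mathcal G$.

**Theorem 1.** *The contrast $\mathcal A$ is universal on $\mathcal G$. More precisely, let $X,Y\in\mathcal G$ be independent.*

1. *We have $|\kappa_4(X)|\le\mathcal A(X)<\infty$, $\ \mathcal A(X+Y)=\mathcal A(X)+\mathcal A(Y)$ and $\mathcal A(uX)=u^4\mathcal A(X)$. Moreover, $\mathcal A(X)=0$ if and only if $X$ is Gaussian.*
2. *If $\operatorname{var}(X)=1$ and $\Phi$ is the standard normal distribution function, then*
$$\sup_t|\mathbb P(X\le t)-\Phi(t)|\le29\sqrt{\mathcal A(X)}.$$
*The exponent $1/2$ is optimal.*
3. *The sum in (4), computed from the empirical law of $n$ independent copies of $X$, converges almost surely to $\mathcal A(X)$.*

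Thus, for subgaussian sources and Gaussian noise,

$$\mathcal A(\mathbf u^T\mathbf x)=\sum_i\mathcal A(z_i)(\mathbf b_i^T\mathbf u)^4 .$$

This is the kind of quartic form that cumulant methods decompose. Its coefficients are all positive, and each is bounded below in terms of the source's variance and its distance from normality.

**Remark 1.** If all zeros are purely imaginary, then $\mathcal A=|\kappa_4|$. For standardized laws with cyclotomic generating functions, part 2 improves the bound $447|\kappa_4|^{1/4}$ of [17] to $29|\kappa_4|^{1/2}$.

**Remark 2 (Zeros are unavoidable).** On laws in $\mathcal G$ with finitely many zeros, every contrast satisfying (a) and (c) equals $\sum_\zeta w(\zeta)$ for some weight $w$ (Lemma A.1). The task is to make that weight positive.

### 3.3 Which directions are needed

Let $\Theta\subset[0,\pi/2]$ be finite and nonempty. Let $L_\Theta$ be the union of the lines $\mathbb Re^{\pm i\theta}$, $\theta\in\Theta$. We say that a contrast is *built from $\Theta$* if

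$$F(X)=\sum_{\theta\in\Theta}\int f_\theta(r|X)\,\mu_\theta(dr)+\sum_{j=3}^qc_j\kappa_j(X), \tag{5}$$

where the $\mu_\theta$ are signed Radon measures on $\mathbb R\setminus\{0\}$ with $\int\min(r^2,|r|^3)\,|\mu_\theta|(dr)<\infty$. This condition matches the cubic vanishing and quadratic growth of $\ell_X$.

**Theorem 2.** *If every sector of $\mathbb C\setminus L_\Theta$ has opening less than $\pi/2$, then some contrast built from $\Theta$ is universal on $\mathcal G$. Otherwise, no contrast built from $\Theta$ is even definite on $\mathcal G$.*

The pair proposed in [2] is $\Theta=\{0,\pi/2\}$, which lies exactly on the boundary. No combination (5) of CHF contrasts, CGF contrasts and cumulants is universal. Adding any one intermediate angle makes a universal combination possible.

### 3.4 Which tails are allowed

**Theorem 3.**

1. *The contrast $F_*(X)=\sum_{\zeta\in\mathcal Z(X)}|\zeta|^{-4}e^{-|\zeta|}$ is universal on $\mathcal P_-$. For non-Gaussian $X$, it has $f'''(u|X)>0$ for all $u>0$.*
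2. *No contrast on $\mathcal P$ is definite. In particular, none is universal.*
3. *Every nonnegative contrast on $\mathcal P$ satisfying (a) and (c) vanishes on all multiples of a centered Poisson(1) variable.*

Part 2 applies to arbitrary functionals of the law, whether or not they are measurable. It also excludes every larger class, such as the finite-variance laws. Part 3 says that a nonnegative additive contrast that ignores Gaussian noise must ignore Poisson signals too.

## 4 Global and local convergence

Blindness to Poisson laws becomes useful when they occur in the noise.

**Assumption 2.** The sources are independent, non-Gaussian and in $\mathcal P_-$. The noise is independent of them, and $M_{\mathbf g}(\mathbf v)=\mathbb Ee^{\mathbf v^T\mathbf g}$ is entire and has no zeros in $\mathbb C^d$.

By the Lévy–Khintchine formula, this covers every infinitely divisible noise with all exponential moments [19, Theorem 25.17]. An example is Gaussian noise plus a Poisson number of bounded impulses in arbitrary directions.

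Under Assumption 2,

$$M(\mathbf v):=\mathbb Ee^{\mathbf v^T\mathbf x}=M_{\mathbf g}(\mathbf v)\prod_iM_{z_i}(\mathbf b_i^T\mathbf v), \tag{6}$$

so all zeros come from the sources. We evaluate $\mathcal A$ and $F_*$ on $\mathbf u^T\mathbf x$ by their sums over zeros.

### 4.1 Global convergence

**Theorem 4.** *Let Assumption 2 hold and let $B$ be invertible. Put $f(\mathbf u)=F(\mathbf u^T\mathbf x)$, where $F$ is $F_*$ or, for subgaussian sources, $\mathcal A$. Let $C=\nabla^2f(\mathbf v)$ for any $\mathbf v$ with all $\mathbf b_i^T\mathbf v\ne0$.*

1. *$C$ is positive definite. The local maxima of $f(C^{-1}\mathbf u)$ subject to $\mathbf u^TC^{-1}\mathbf u=1$ are exactly the $2k$ points parallel to columns of $B$.*
2. *For $F=\mathcal A$ and almost every $\mathbf u_0$, the iteration*
$$\mathbf u_{t+1}=\nabla f(C^{-1}\mathbf u_t)\big/\|\nabla f(C^{-1}\mathbf u_t)\|$$
*converges to a normalized column, up to sign, with error $O(q^{3^t})$ for some $q<1$.*

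This is the pseudo-Euclidean iteration of [2, 4], whose geometry here is always Euclidean. The proof uses the standard convexity and power-method arguments [3, 5]. What is new is that their hypotheses hold for every source in the class.

### 4.2 Local convergence and estimation

For estimation we use (3) at a finite radius. Suppose that $M(s\mathbf u)\neq0$ on $|s|=r$. The gradient of $\mathbf u\mapsto J(r\mathbf u^T\mathbf x)$ is then

$$\Gamma(r,\mathbf u)=\frac1{2\pi i}\oint_{|s|=r}\frac{\nabla M(s\mathbf u)}{M(s\mathbf u)}\,ds .$$

**Theorem 5.** *Let Assumption 2 hold and let $\mu=\min_{|s|=r}|M(s\mathbf u)|>0$. Then*

$$\Gamma(r,\mathbf u)=\sum_{i:\ \mathbf b_i^T\mathbf u\ne0}N_{z_i}\big(r|\mathbf b_i^T\mathbf u|\big)\,\frac{\mathbf b_i}{\mathbf b_i^T\mathbf u}. \tag{7}$$

*Put $v_0=\mathbb Ee^{4r|\mathbf u^T\mathbf x|}$ and $v_1=\mathbb E\|\mathbf x\|^2e^{4r|\mathbf u^T\mathbf x|}$. If $n\ge12v_0/(\delta\mu^2)$, then with probability at least $1-\delta$,*

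$$\|\widehat\Gamma(r,\mathbf u)-\Gamma(r,\mathbf u)\|\le\frac{7r}{\mu^2}\sqrt{\frac{v_0v_1}{n\delta}} .$$

For a suitable $r$ and all $\mathbf u$ near a row of $B^{-1}$, exactly one source has zeros inside the circle. By (7), a single gradient evaluation then returns the direction of that source's column exactly.

A good starting point is not needed either. For generic $\mathbf u$, the map $r\mapsto\Gamma(r,\mathbf u)$ is a step function, and each jump is parallel to one column. This suggests the following procedure.

> **Algorithm 1: Radial sweep.**
> **Input:** the data and the number of sources $k$.
> 1. Draw $\mathbf u$ uniformly from the unit sphere, and set $\tau=1/\log n$.
> 2. List the zeros of $s\mapsto\widehat M(s\mathbf u)$ in $|s|\le\log n$ by increasing modulus. Cut the list into clusters wherever consecutive moduli differ by more than $\tau$.
> 3. For each cluster in turn, sum the residues of $\nabla\widehat M(s\mathbf u)/\widehat M(s\mathbf u)$ over the cluster. Divide by its number of zeros, counted with multiplicity.
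> 4. Keep this vector if it is farther than $\tau$ from all vectors already kept. Stop when $k$ are kept.

**Theorem 6.** *Let Assumption 2 hold, and let the columns of $B$ be nonzero and pairwise non-parallel; $k>d$ is allowed. For almost every $\mathbf u$, Algorithm 1 returns $k$ vectors with probability tending to one. After relabeling,*

$$\big\|\widehat{\mathbf b}_i-\mathbf b_i/(\mathbf b_i^T\mathbf u)\big\|=O_P(n^{-1/2}),\qquad i=1,\dots,k.$$

**Remark 3 (Scope).** The class $\mathcal P_-$ cannot be replaced by $\mathcal P$ in Theorem 6, because a Poisson source can be absorbed into the noise. The theorem is for a fixed model, and its constants may be exponentially large in $k$. Theorem 4 concerns the population contrast, and we claim no rate for the empirical absolute kurtosis.

## 5 Examples

The values below are computed from explicit zeros. We report no simulations.

**Bernoulli sources:** For a centered Bernoulli($p$) variable, the zeros are $L+i\pi(2j+1)$, $j\in\mathbb Z$, where $L=\log\frac{1-p}p$. Differentiating the identity $\sum_j(L^2+\pi^2(2j+1)^2)^{-1}=\tanh(L/2)/(2L)$ gives, for $p\neq1/2$,

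$$\mathcal A=\frac{3(1-2p)}{2L^3}-\frac{3p(1-p)}{L^2}.$$

The kurtosis vanishes at $p_0=\frac12-\frac1{\sqrt{12}}$, where the kurtosis-based methods fail in Table 1 of [2].

**A source violating the third derivative condition:** The appendix of [2] shows that the symmetrized CGF contrast violates (e) for the density proportional to $(2-\cos4y)e^{-y^2/2}$. Its zeros are $\frac{\pi j}2\pm\frac i4\operatorname{arccosh}(2e^8)$, $j\in\mathbb Z$.

| Source, scaled to variance one | $\kappa_4$ | $\mathcal A$ |
|---|---|---|
| Uniform | $-1.2$ | $1.2$ |
| Bernoulli($1/2$) | $-2$ | $2$ |
| Bernoulli($p_0$) | $0$ | $3.27$ |
| Bernoulli($0.1$) | $5.11$ | $7.06$ |
| Density $\propto(2-\cos4y)e^{-y^2/2}$ | $-0.043$ | $0.925$ |

Both difficult sources have absolute kurtosis comparable to that of the easy ones.

## 6 Conclusion

The CHF and CGF contrasts use two lines in the complex plane. Two lines do not suffice for a universal contrast, while any further angle does. Using all angles gives a positive version of the fourth cumulant. Counting zeros in this way works up to Poisson tails, where universality becomes impossible for every contrast. It remains open whether a universal contrast can be optimized from a number of samples polynomial in $k$.

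# Appendix

- Section A.1 collects facts about zeros.
- Sections A.2, A.3 and A.4 prove Theorems 1, 2 and 3.
- Section A.5 proves Theorems 4, 5 and 6.

## A.1 Preliminaries

Whenever $M_X$ is entire, even if $X$ is not centered, Jensen's formula gives

$$N_X(r)\le m_X(er). \tag{A.1}$$

Let $X\in\mathcal G$. Then $M_X$ has order at most two, and $\sum|\zeta|^{-p}<\infty$ for all $p>2$. Write $E_j(w)=(1-w)\exp(w+\dots+w^j/j)$. Hadamard's factorization theorem gives

$$M_X(s)=e^{\operatorname{var}(X)s^2/2}\prod_\zeta E_2(s/\zeta). \tag{A.2}$$

The quadratic exponent is identified by expanding at $0$, since $E_2(w)=1+O(w^3)$. Consequently,

$$\ell_X(s)=\sum_\zeta\log|E_2(s/\zeta)|,\qquad \kappa_j(X)=-(j-1)!\sum_\zeta\zeta^{-j}\quad(j\ge3). \tag{A.3}$$

**Lemma A.1.** *For every non-real $\zeta$ there is $T_\zeta\in\mathcal G$ with $\mathcal Z(T_\zeta)=\{\zeta,\bar\zeta\}$. If $F$ satisfies (a) and (c), and $X\in\mathcal G$ has finitely many zeros, then $F(X)=\frac12\sum_{\zeta\in\mathcal Z(X)}F(T_\zeta)$.*

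*Proof.* The density proportional to $y^2e^{-y^2/2-ay}$ has moment generating function proportional to $(1+(s-a)^2)e^{(s-a)^2/2}$. Its zeros are $a\pm i$. For $\zeta=\alpha\pm i\beta$ with $\beta>0$, take $a=\alpha/\beta$, center the variable, and divide it by $\beta$.

For the second claim, take an independent sum with one $T_\zeta$ for each conjugate pair in $\mathcal Z(X)$. It has the same zeros as $X$. By (A.2), the two laws agree after an independent Gaussian is added to the one with smaller variance. Now apply (a) and (c). ∎

## A.2 Proof of Theorem 1

**Part 1.** The inequalities and identities follow from (2), (A.1) and (A.3). By (A.2), $X$ has no zeros exactly when it is Gaussian. Since $f(u|X)=u^4\mathcal A(X)$, the contrast is universal.

**Part 2.** Put $a=\sqrt{\mathcal A(X)}$. We may assume $a>0$. By (A.2) and (A.3),

$$M_X(s)=e^{s^2/2+\kappa_3s^3/6}\,\Pi(s),\qquad\Pi(s)=\prod_\zeta E_3(s/\zeta).$$

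We claim that $1+|E_3(w)-1|\le e^{4|w|^4}$ for all $w$. For $|w|\le1$, this follows from Weierstrass's bound $|E_3(w)-1|\le|w|^4$. For $|w|\ge1$, the left side is at most $(3+|w|)e^{2|w|^4}\le e^{4|w|^4}$.

The function $w\mapsto1+|w-1|$ is submultiplicative, so

$$|\Pi(s)|\le1+|\Pi(s)-1|\le e^{a^2|s|^4}.$$

For real $s$, convexity gives $M_X(s)\ge1$. Hence $\frac12+\frac{\kappa_3}6s+a^2s^2\ge0$ for all real $s$. The discriminant then gives $|\kappa_3|/6\le\sqrt2\,a$.

Let $T=1/(8a)$. For $|t|\le T$ we have $\sqrt2a|t|^3+a^2t^4\le2a|t|^3\le t^2/4$. Using submultiplicativity again,

$$|M_X(it)-e^{-t^2/2}|\le e^{-t^2/2}\big(e^{2a|t|^3}-1\big)\le2a|t|^3e^{-t^2/4}.$$

Esseen's smoothing inequality [20, XVI.3] bounds the Kolmogorov distance by

$$\frac1\pi\int_{-T}^T\frac{|M_X(it)-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,T}\le\Big(\frac8{\sqrt\pi}+\frac{192}{\pi\sqrt{2\pi}}\Big)a\le29a .$$

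A standardized sum of $m$ random signs has $\mathcal A=2/m$ and an atom of mass of order $m^{-1/2}$. The exponent is therefore optimal.

**Part 3.** Choose $K$ with $\mathbb Ee^{X^2/K^2}<2$. Almost surely, the empirical average of $e^{X^2/K^2}$ is eventually at most $2$. Then $\widehat m_X(r)\le\log2+K^2r^2/4$ for all $r$.

By the strong law and Vitali's theorem, $\widehat M_X\to M_X$ locally uniformly. Hurwitz's theorem gives convergence of the sum over $|\zeta|<R$, for any $R$ that is not the modulus of a zero. By (A.1), the remaining sum is $O(R^{-2})$, uniformly for large $n$. Let $R\to\infty$. ∎

## A.3 Proof of Theorem 2

**All sectors are acute.** Choose $p\in(2,3)$ such that $p\gamma<\pi$ for every sector opening $\gamma$. On a closed sector with opening $\gamma$ and bisecting angle $\beta$, define

$$w(re^{i\vartheta})=r^{-p}\,\frac{\cos(p(\vartheta-\beta))}{\cos(p\gamma/2)}.$$

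This function equals $r^{-p}$ on each boundary ray, so it is continuous on $\mathbb C\setminus\{0\}$. It is harmonic in each open sector and satisfies $|s|^{-p}\le w(s)\le C|s|^{-p}$. Its outward normal derivative on either edge of a sector is $-p\tan(p\gamma/2)r^{-p-1}$.

Let $\vartheta_j$ be the angles of the boundary rays. Put $\lambda_j=p\tan(p\gamma/2)+p\tan(p\gamma'/2)$, where $\gamma,\gamma'$ are the openings adjacent to ray $j$.

Fix $\zeta\notin L_\Theta$ and let $v(s)=\log|E_2(s/\zeta)|$, so that $\Delta v=2\pi\delta_\zeta$. Apply Green's identity to $v$ and $w$ on each sector, truncated to $\epsilon<|s|<R$, and sum. The terms $w\,\partial_nv$ cancel along the rays. The arcs contribute $O(\epsilon^{3-p})+O(R^{2-p})$. In the limit,

$$w(\zeta)=\frac1{2\pi}\sum_j\lambda_j\int_0^\infty\log|E_2(re^{i\vartheta_j}/\zeta)|\,\frac{dr}{r^{p+1}}. \tag{A.4}$$

Uniformly in $\vartheta$, we have

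$$\big|\log|E_2(re^{i\vartheta})|\big|\le C\min(r^2,r^3)+\big|\log|1-r|\big|\,\mathbf 1_{[1/2,2]}(r).$$

By dominated convergence, (A.4) extends to all $\zeta\ne0$. The same bound shows that the integrals of the absolute values are $O(|\zeta|^{-p})$. We may therefore sum (A.4) over $\mathcal Z(X)$ and use (A.3):

$$F(X):=\frac1{2\pi}\sum_j\lambda_j\int_0^\infty\ell_X(re^{i\vartheta_j})\frac{dr}{r^{p+1}}=\sum_{\zeta\in\mathcal Z(X)}w(\zeta).$$

Since $\ell_X(\bar s)=\ell_X(s)$, this contrast is built from $\Theta$. Since $L_\Theta=-L_\Theta$, we have $f(u|X)=|u|^pF(X)$. Finally, $F(X)>0$ exactly when $X$ is non-Gaussian. Thus $F$ is universal.

**Some sector is not acute.** Let $V$ be the open sector of opening $\pi/2$ with the same bisector, so that $V\cap L_\Theta=\emptyset$. Suppose that the contrast (5) is definite. For $\zeta\in V$, define

$$W(\zeta)=\sum_{\theta}\int\log\big|E_2(re^{i\theta}/\zeta)E_2(re^{-i\theta}/\zeta)\big|\,\mu_\theta(dr)-2\sum_{j=3}^qc_j(j-1)!\operatorname{Re}\zeta^{-j}.$$

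If the angle between $\zeta$ and $L_\Theta$ is bounded below, the integrand is $O(\min(|r/\zeta|^2,|r/\zeta|^3))$. Hence $W$ is harmonic on $V$. Dominated convergence also gives

$$|\zeta|^2W(\zeta)\to0\quad\text{as }\zeta\to\infty\text{ along the bisector.} \tag{A.5}$$

By (A.3), $f(u|T_\zeta)=W(\zeta/u)$ for non-real $\zeta\in V$ and $u>0$. Definiteness implies that on each non-real ray of $V$, the function $W$ takes a positive value or a negative value, but not both.

Each alternative is an open condition on the ray. If $V$ misses the real axis, connectedness shows that all rays have the same type. If $V$ contains a real ray, it is symmetric about that ray, and $W(\bar\zeta)=W(\zeta)$ gives the same conclusion for the non-real rays.

After changing the sign of $F$ if necessary, continuity gives $W\ge0$ on $V$. The minimum principle then gives $W>0$.

The map $\zeta\mapsto\zeta^2$ takes $V$ to a half-plane. Harnack's inequality there yields $W(\zeta)\ge c|\zeta|^{-2}$ on the bisector for $|\zeta|\ge1$, with $c>0$. This contradicts (A.5). ∎

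## A.4 Proof of Theorem 3

### A.4.1 Existence below Poisson tails

For $F_*$, we have $f(u|X)=\sum_\zeta\psi(|u|/|\zeta|)$, where $\psi(t)=t^4e^{-1/t}$. The function $\psi(|\cdot|)$ is smooth, and all its derivatives vanish at $0$. For $t>0$,

$$\psi'''(t)=(24t+18+6t^{-1}+t^{-2})e^{-1/t}>0 .$$

For $|u|\le U$, each summand and its first three derivatives are $O(e^{-|\zeta|/(2U)})$. By (A.1), $N_X(r)\le e^{o(r)}$. So the series converges and can be differentiated termwise three times.

Together with (2), this proves Assumption 1. For non-Gaussian $X$, the sum is nonempty by Ostrovskii's theorem. This proves part 1.

### A.4.2 Subtracting Poisson variables

For a finite signed measure $\nu$ of bounded support, put

$$K_\nu(s)=\int(e^{sx}-1-sx)\,\nu(dx).$$

Let $\lambda$ be Lebesgue measure on $[1,2]$. The next lemma adapts Linnik's saddle-point construction of laws with signed Lévy measure [21]. We need a version in which the negative mass is arbitrarily large.

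**Lemma A.2.** *Let $\eta$ be any finite signed measure on $[0,1/2]$, and let $K(s)=bs^2/2+K_\lambda(s)+K_\eta(s)$. For all sufficiently large $b$, $e^K$ is the moment generating function of a non-Gaussian law in $\mathcal P$.*

*Proof.* The function $e^K$ has Gaussian decay in every vertical strip. By Cauchy's theorem,

$$\rho(y)=\frac1{2\pi}\int_{\mathbb R}e^{K(\sigma+it)-(\sigma+it)y}\,dt$$

does not depend on $\sigma\in\mathbb R$. It is real, and it is $O(e^{-\sigma y})$ for every $\sigma$. Fourier inversion gives $\int e^{sy}\rho(y)\,dy=e^{K(s)}$.

We have $K(0)=K'(0)=0$ and $K(\sigma)=O(e^{2|\sigma|})$. Also $K(\sigma)/\sigma^2\to\infty$ as $\sigma\to\infty$. It therefore remains only to prove $\rho>0$.

Let $m$ be the total variation of $\eta$, and take $b\ge\max(1,36m^2)$. Write $\sigma_+=\max(\sigma,0)$ and

$$V=\int_1^2x^2e^{\sigma x}dx,\qquad W=b+V,\qquad R=me^{\sigma_+/2}.$$

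Then $\max(b,e^{\sigma_+})\le W\le4be^{2\sigma_+}$, and so $R/W\le m/\sqrt b\le1/6$. Moreover,

$$|K''(\sigma)-W|\le R,\qquad|K'''(\sigma+it)|\le2V+R\le3W. \tag{A.6}$$

In particular, $K''\ge5b/6$ on $\mathbb R$. Given $y$, we can thus choose $\sigma$ with $K'(\sigma)=y$. Then $\rho(y)$ is a positive multiple of $\int e^{H(t)}dt$, where

$$H(t)=K(\sigma+it)-K(\sigma)-itK'(\sigma),$$

$$\operatorname{Re}H(t)=-\frac{bt^2}2-\int(1-\cos tx)\,e^{\sigma x}\,(\lambda+\eta)(dx).$$

*The range $|t|\le1$.* For $|v|\le2$ we have $v^2/3\le1-\cos v\le v^2/2$. Hence

$$\operatorname{Re}H(t)\le-t^2(b/2+V/3-R/2)\le-Wt^2/4 .$$

By Taylor's theorem and (A.6),

$$\big|H(\xi/\sqrt W)+\xi^2/2\big|\le\frac{m\xi^2+|\xi|^3}{2\sqrt b}.$$

Dominated convergence gives $\sqrt W\int_{|t|\le1}e^{H}dt\to\sqrt{2\pi}$ as $b\to\infty$, uniformly in $\sigma$.

*The range $|t|\ge1$.* Here $\int_1^2(1-\cos tx)\,dx\ge c:=1-2\sin\frac12>0$. Hence

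$$\operatorname{Re}H(t)\le-bt^2/2-c(e^{\sigma_+}-1)+2R,$$

and therefore

$$\sqrt W\int_{|t|\ge1}|e^{H}|\,dt\le\frac{4e^{-b/2}}{\sqrt b}\,\sup_{v\ge0}\exp\big(v-c(e^v-1)+2me^{v/2}\big).$$

The supremum is finite and does not depend on $b$, so the right side tends to zero.

For large $b$, it follows that $\int e^Hdt>0$ for all $\sigma$ simultaneously. Thus $\rho>0$. ∎

### A.4.3 Nonexistence at Poisson tails

Let $Y$ be the centered compound Poisson variable with $\log M_Y=K_\lambda$. Let $P$ be a centered Poisson(1) variable, so that $\log M_{aP}=K_{\delta_a}$. Both are non-Gaussian and lie in $\mathcal P$. Let $F$ satisfy (a) and (c), and write $h_Y=f(\cdot|Y)$ and $h_P=f(\cdot|P)$.

Fix $a\in(0,1/2]$ and integers $j\ge1$ and $l\in\mathbb Z$. Apply Lemma A.2 with $\eta=l\delta_a$, and add $j-1$ independent copies of $Y$. This gives a non-Gaussian $X_{j,l,a}\in\mathcal P$ whose cumulant generating function is

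$$bs^2/2+jK_\lambda+lK_{\delta_a}.$$

By (a) and (c),

$$f(u|X_{j,l,a})=j\,h_Y(u)+l\,h_P(au). \tag{A.7}$$

For $l<0$, this is seen by adding $|l|$ independent copies of $aP$ to $X_{j,l,a}$.

If $F\ge0$, then (A.7) is nonnegative for every $l\in\mathbb Z$. This forces $h_P\equiv0$ and proves part 3.

Now suppose that $F$ is definite. We claim that $h_Y$ and $h_P(a\,\cdot)$ are linearly dependent on $(0,\infty)$.

If they are not, there are $u_1,u_2>0$ at which the values of the right side of (A.7) are independent linear forms in $(j,l)\in\mathbb R^2$. The set where these forms have opposite signs is nonempty, open, and invariant under nonzero scalars. It therefore contains an integer point with $j\ge1$. For that point, $f(\cdot|X_{j,l,a})$ takes both signs, which contradicts definiteness.

Choose $u_0>0$ with $h_Y(u_0)\ne0$. By the claim,

$$h_P(au)=c(a)\,h_Y(u)\quad\text{for all }u>0,\qquad c(a)=h_P(au_0)/h_Y(u_0).$$

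The function $c$ is continuous on $[0,1/2]$, and $c(0)=0$. Also $c(1/2)\ne0$, because $h_P$ is not identically zero on $(0,\infty)$. By the intermediate value theorem, $l\,c(a)=-1$ for some integer $l$ and some $a\in(0,1/2]$.

Then (A.7) gives $f(u|X_{1,l,a})=0$ for all $u\ge0$. This contradicts definiteness and proves part 2. ∎

## A.5 Convergence and estimation

### A.5.1 Proof of Theorem 4

By (6), $f(\mathbf u)=\sum_ih_i(\mathbf b_i^T\mathbf u)$ with $h_i=f(\cdot|z_i)$. Theorems 1 and 3 show that $h_i$ is even, that $h_i'(0)=h_i''(0)=0$, and that $h_i'''>0$ on $(0,\infty)$. Hence $C=B\operatorname{diag}(d_i)B^T$ with $d_i=h_i''(\mathbf b_i^T\mathbf v)>0$.

Put $\boldsymbol\alpha=B^{-1}\mathbf u$ and $y_i=\alpha_i^2/d_i$. The map $\mathbf u\mapsto\mathbf y$ is continuous and open from the constraint set onto the probability simplex. Moreover,

$$f(C^{-1}\mathbf u)=\sum_ig_i(y_i),\qquad g_i(y)=h_i\big(\sqrt{y/d_i}\big).$$

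With $t=\sqrt{y/d_i}$, we have $g_i'(y)=h_i'(t)/(2d_it)$. This increases strictly from $g_i'(0)=0$, because $h_i'$ is strictly convex on $[0,\infty)$.

The objective is thus strictly convex in $\mathbf y$, so only vertices can be local maxima. Every vertex is one, since $g_i'(1)>0=g_j'(0)$ for $j\ne i$. This proves part 1.

For $F=\mathcal A$, we have

$$\nabla f(C^{-1}\mathbf u)=4\sum_i\mathcal A(z_i)(\alpha_i/d_i)^3\,\mathbf b_i .$$

In the coordinates $\beta_i=\alpha_i(\mathcal A(z_i)/d_i^3)^{1/2}$, the iteration is $\beta_i\mapsto\beta_i^3$, up to a common positive factor. For almost every start, one $|\beta_i|$ is strictly largest. Each ratio $\beta_j/\beta_i$ is then cubed at every step, which proves part 2. ∎

### A.5.2 Proof of Theorem 5

By (6),

$$\frac{\nabla M}{M}(s\mathbf u)=\frac{\nabla M_{\mathbf g}}{M_{\mathbf g}}(s\mathbf u)+\sum_i\mathbf b_i\,\frac{M_{z_i}'}{M_{z_i}}(s\,\mathbf b_i^T\mathbf u).$$

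The first term is entire in $s$, and terms with $\mathbf b_i^T\mathbf u=0$ are constant. Otherwise, a zero of $M_{z_i}$ of multiplicity $m$ gives the residue $m\,\mathbf b_i/(\mathbf b_i^T\mathbf u)$. This proves (7).

For a vector-valued entire function $h$, Cauchy–Schwarz on its Taylor coefficients gives

$$\sup_{|s|\le r}\|h(s)\|^2\le\frac43\cdot\frac1{2\pi}\int_0^{2\pi}\|h(2re^{i\theta})\|^2d\theta .$$

Let $\epsilon_0$ and $\epsilon_1$ be the suprema over $|s|\le r$ of $|(\widehat M-M)(s\mathbf u)|$ and $\|(\nabla\widehat M-\nabla M)(s\mathbf u)\|$. Bounding the variances on $|s|=2r$ gives

$$\mathbb E\epsilon_j^2\le\frac{4v_j}{3n},\qquad j=0,1. \tag{A.8}$$

By Markov's inequality, both bounds $\epsilon_j\le\sqrt{3v_j/(n\delta)}$ hold with probability at least $1-\delta$. On that event, $\epsilon_0\le\mu/2$.

On $|s|=r$ we have $\|\nabla M(s\mathbf u)\|\le\sqrt{v_1}$, and also $\mu\le\sqrt{v_0}$. Therefore

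$$\Big\|\frac{\nabla\widehat M}{\widehat M}-\frac{\nabla M}M\Big\|\le\frac{2\epsilon_1}\mu+\frac{2\sqrt{v_1}\,\epsilon_0}{\mu^2}\le\frac{4\sqrt3}{\mu^2}\sqrt{\frac{v_0v_1}{n\delta}} .$$

Integrating over the circle completes the proof. ∎

### A.5.3 Proof of Theorem 6

Exclude the hyperplanes $\mathbf b_i^T\mathbf u=0$ and the sets

$$|\zeta|\,\mathbf b_j^T\mathbf u=\pm|\zeta'|\,\mathbf b_i^T\mathbf u,\qquad i\ne j,\quad\zeta\in\mathcal Z(z_i),\quad\zeta'\in\mathcal Z(z_j).$$

There are countably many of these, and each is a proper hyperplane because the columns are non-parallel.

For any remaining $\mathbf u$, the sets $R_i=\{|\zeta|/|\mathbf b_i^T\mathbf u|:\zeta\in\mathcal Z(z_i)\}$ are disjoint. They are nonempty by Ostrovskii's theorem.

Enumerate their union as $r_1<r_2<\cdots$, and let $q$ be the first index by which every $R_i$ has appeared. Set $r_0=0$, and set $r_{q+1}=r_q+1$ if the list ends at $r_q$. Fix $0<\epsilon<\frac14\min_{0\le j\le q}(r_{j+1}-r_j)$.

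Let $Z$ be the finite set of zeros of $M(s\mathbf u)$ in the disc $|s|\le r_q+\epsilon$, and let $\nu$ be their largest multiplicity. On this disc,

$$|M(s\mathbf u)|\ge c\,\operatorname{dist}(s,Z)^\nu$$

for some $c>0$. By (A.8), $\sup|\widehat M-M|=O_P(n^{-1/2})=o_P(\tau^\nu)$ there.

With probability tending to one, every empirical zero in the disc is therefore within $\tau/3$ of $Z$. By Rouché's theorem, the number near each point of $Z$ equals its multiplicity.

For large $n$, on this event, the $j$th cluster for $j\le q$ consists exactly of the empirical zeros in the annulus $\big||s|-r_j\big|<\epsilon$. Their number is the number $n_j$ of population zeros of modulus $r_j$. If $r_j\in R_i$, the residue theorem and Theorem 5 show that the $j$th candidate is

$$\frac{\widehat\Gamma(r_j+\epsilon,\mathbf u)-\widehat\Gamma(r_j-\epsilon,\mathbf u)}{n_j}=\frac{\mathbf b_i}{\mathbf b_i^T\mathbf u}+O_P(n^{-1/2}).$$

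The $k$ possible limits are distinct, and $n^{-1/2}\ll\tau\ll1$. With probability tending to one, the algorithm therefore keeps exactly one candidate for each column and stops at cluster $q$. ∎
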